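# Noise2Swap: When Removing the Mask Helps a Self-Supervised Denoiser

Claude

*Autonomous unpublished manuscript*

## Abstract

Mask-based denoisers are trained with the target pixel hidden and deployed with it visible. In the Noise2Same study, one such denoiser, trained with local-average ("donut") replacement, leads the methods that use no noise model on one dataset and is worse than the noisy input on another. We ask what decides whether removing the mask helps. We show that two standard regularizers make the unmasked network equal to the masked predictor composed with an orthogonal projection. For any image distribution that the replacement filter interpolates, mask removal then multiplies the excess risk over the Bayes denoiser by $\rho-1$, up to a uniformly bounded remainder. Here $\rho$ is the variance of the noise times its Fisher information. To leading order, removal is therefore optimal for Gaussian noise, helpful when $\rho<2$, and harmful when $\rho>2$. We also propose *Noise2Swap*, which shows the center pixel to the network in the positions of its neighbors. For windows of $K$ pixels, it lowers the excess risk from order $K^{-2}$ to $O(K^{-3})$ under every regular noise, without knowing or fitting a noise model.

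## 1 Introduction

Denoisers can be trained on individual noisy images by hiding some pixels and predicting them from the rest [2, 3]. The usual justification is that the resulting function is $\mathcal J$-invariant: no output depends on the input at the same location. In practice the mask is dropped at test time, and the justification no longer applies.

Xie et al. [1] measured this discrepancy when they introduced *Noise2Same*. Their comparison also contains a result that they describe as instability. Donut replacement reaches 28.20 dB under Gaussian noise, about 1 dB above a strictly $\mathcal J$-invariant network and above *Noise2Same* itself. Under mixed noise it reaches 8.62 dB, below the 9.69 dB of the input. A network that has never seen the center pixel thus appears to use it well in one case and badly in the other.

In this work, we ask when removing the mask helps. We first identify the function that a regularized network computes on unmasked images. We then show that, on images that the donut interpolates, one number attached to the noise decides the outcome. The network responds to the center pixel linearly, with a slope that is correct only for Gaussian noise.

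Based on this finding, we propose *Noise2Swap*, which extracts the correct nonlinear response from the same masked predictor. We prove that it improves by an order in the window size on two existing classes: denoisers with zero expected self-derivative and, for non-Gaussian noise, all affine post-processing. Our risk results concern population optima, and we report no new experiments.

## 2 Background and Related Studies

**Mask-Based Denoising.** We study one output pixel, indexed by $0$, and assume that it is the only masked pixel in its receptive field. The noisy input is $x=(x_0,z)$, with context $z=(x_1,\dots,x_m)$. The clean image is $y$, and the noise $n=x-y$ has independent zero-mean entries given $y$. Except in Theorem 2, $y\in[0,1]^{m+1}$. We write $\sigma^2=\mathbb E n_0^2$ and $\mathcal R(f)=\mathbb E(f(x)-y_0)^2$.

Training replaces $x_0$ by a value $r$ and minimizes
$$\mathcal L(F)=\mathbb E\,(F(r,z)-x_0)^2. \tag{1}$$
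The value $r$ may be independent noise [2]. It may be a random pixel of a window that includes the center, which is called Uniform Pixel Selection (UPS) [3]. Or it may be the donut value $\langle w,z\rangle$ for a fixed filter $w$ [2]. Höck et al. [6] compare further replacements experimentally.

The best $\mathcal J$-invariant predictor [2] and the Bayes denoiser are
$$g(z)=\mathbb E[y_0\mid z]=\mathbb E[x_0\mid z],\qquad f^*(x)=\mathbb E[y_0\mid x].$$
When the likelihood is positive, Bayes' formula defines both at every argument.

**Definition 1.** The **excess risk** of $f$ is $\mathcal E(f)=\mathcal R(f)-\mathcal R(f^*)=\mathbb E(f-f^*)^2$. The **blind-spot gap** is $\Gamma=\mathcal E(g)$.

**Using the Center Pixel.** Batson and Royer [2] mix $g$ with $x_0$, using the noise variance. The mixture $(1-t)g+tx_0$ has risk $(1-t)^2\mathcal R(g)+t^2\sigma^2$, and minimizing over $t$ gives
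$$\Gamma\ge \mathcal R(g)^2/(\mathcal R(g)+\sigma^2). \tag{2}$$
Cha and Moon [12] let the affine coefficients depend on the context. Bayesian post-processing requires a noise model [4, 5], which can also be fitted jointly with the denoiser [7].

Other methods change the loss. These include *Noise2Same* [1], *Blind2Unblind* [8], *UNSURE* [9], which imposes zero expected divergence, and its extension by learned recorruption [10]. See [11] for a survey. We know of no earlier result that determines the sign or size of the effect of mask removal.

**Borrowed Ideas.** Weight decay suppresses directions absent from the data [13], and input jitter acts as a regularizer [14]. Theorem 2 combines the leave-one-out identity for least squares [15] with Pitman's equivariance argument [16]. Averaging over exchanged observations is classical symmetrization [17]. Our proofs use score expansions, as in work on channel universality [18], and the cavity method [19].

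## 3 Analysis of Mask Removal

Section 3.1 identifies the unmasked function. Section 3.2 computes its risk exactly for images in a subspace. Section 3.3 treats general image distributions.

### 3.1 Replacement Strategies: What Does the Network Compute without the Mask?

For the two random strategies, the loss already determines the answer.

**Proposition 1.** *Suppose that $x$ has a density and $F$ minimizes (1) over all measurable functions. If $r$ is independent noise with a positive density, then $F(x)=g(z)$ almost surely. Under UPS, $F(x)=x_0$ almost surely.*

Neither optimum improves on $g$. The donut behaves differently. Its training inputs lie on the hyperplane $x_0=\langle w,z\rangle$, so the loss says nothing about other inputs and the regularizer decides. The orthogonal projection of $x$ onto this hyperplane has context $z+\eta w$, where
$$\eta=\frac{x_0-\langle w,z\rangle}{1+\|w\|^2}.$$

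**Theorem 1.** *Consider donut replacement.*

*(a) Let $F(x)=\Phi_\theta(Vx)$, where $V$ is an unconstrained matrix and $\Phi_\theta$ is any network. Add $\lambda\|V\|_{\rm F}^2$, with $\lambda>0$, and any penalty on $\theta$ to (1) or to its empirical version. At every local minimum, $F(x)=\hat g(z+\eta w)$, where $\hat g(z)=F(\langle w,z\rangle,z)$ is the masked predictor.*

*(b) Suppose that $z$ has a positive continuous density and $g$ is continuous. Add independent $N(0,\tau^2)$ jitter to every pixel of the masked input. As $\tau\to0$, the continuous minimizer over all functions converges pointwise to $g(z+\eta w)$.*

Both results are proved in Appendix A. Accordingly, we define the **unmasked denoiser**
$$f^\circ(x)=g(z+\eta w). \tag{3}$$
It uses the center pixel by spreading its deviation from the local average over the neighbors.

### 3.2 Windows of Any Size: How Much Can Be Gained or Lost?

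Let the clean images lie in a subspace $S$, such as the polynomial patches of a given degree. Let $H$ be the orthogonal projector onto $S$, and assume $h=H_{00}\in(0,1)$. We use the least-squares donut $w_k=H_{0k}/(1-h)$, and write $\mathcal R(w)$ for the risk of $\langle w,z\rangle$. A predictor is *equivariant* if adding any $u\in S$ to the image adds $u_0$ to its output.

**Theorem 2.** *Let $y\in S$, and let the noise be additive and i.i.d. with finite variance. Let $\hat g(z)$ be an equivariant predictor with finite risk, such that no mixture $(1-t)\hat g+t\langle w,z\rangle$, $t\in\mathbb R$, has a smaller masked loss. Then $\hat f(x)=\hat g(z+\eta w)$ satisfies*
$$\mathcal R(\hat f)=\mathcal R(\hat g)+h\,\big(\mathcal R(w)-2\mathcal R(\hat g)\big). \tag{4}$$

The best equivariant predictor meets the hypothesis. By (4), removing the mask helps exactly when the masked predictor beats its own replacement filter by less than a factor of two in risk, or about 3 dB.

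Take constant $3\times3$ patches, for which $h=1/9$. Under Gaussian noise, the filter is itself the best equivariant predictor, and removal gains $10\log_{10}(9/8)\approx0.51$ dB.

Now let the noise be $N(0,\sigma^2/\epsilon)$ with probability $\epsilon$ and zero otherwise. The median of the eight neighbors errs only when at least four are corrupted, so the best equivariant risk is $O(\epsilon^3\sigma^2)$. Yet (4) gives $\mathcal R(\hat f)\ge\sigma^2/72$, and the loss in dB is unbounded. Without equivariance, the output can even be worse than the input.

**Proposition 2.** *For every $L>0$, there are a distribution of constant $3\times3$ patches and an additive i.i.d. noise with a positive continuous density such that, with $w_k=1/8$, we have $\mathcal R(g)\le\sigma^2/L$ and $\mathcal R(f^\circ)\ge L\sigma^2$.*

The proofs are given in Appendix B.

### 3.3 General Image Distributions: Which Noises Reward Mask Removal?

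We now drop the subspace and the equivariance. Fix $\kappa\ge1$. A *$K$-filter* is a vector with at most $K$ nonzero entries, each at most $\kappa/K$ in absolute value. Let $w$ be a $K$-filter with support $W\subseteq\{1,\dots,m\}$, and set $w_0=0$.

**Definition 2.** The image distribution is **interpolable** if there are $K$-filters $w^{(k)}$, $k\in W$, such that almost surely
$$|y_0-\langle w,y\rangle|\le\kappa/K,\qquad |y_k-\langle w^{(k)},y\rangle|\le\kappa/\sqrt K .$$

Typically $w^{(k)}$ is $w$ recentered at $k$. For the uniform donut on a square window, it suffices that the image has second derivatives of order $K^{-2}$, in pixel units, near the center. Polynomial filters also allow variations of order one across the window. The distribution may be discrete or multimodal, and the rest of the image is unrestricted.

**Definition 3.** The noise is **smooth additive** if it is i.i.d. and independent of $y$, has all moments, and has a density $e^{-\phi}$ with $\phi\in C^3$ and $|\phi''|,|\phi'''|\le B$ for some $B$. We write
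$$\psi=\phi',\qquad I=\mathbb E\,\psi(n_0)^2,\qquad \rho=\sigma^2I .$$

Gaussian noise, logistic noise and finite Gaussian mixtures qualify. By the Cramér–Rao inequality, $\rho\ge1$, with equality only for Gaussian noise.

**Theorem 3.** *For interpolable images and smooth additive noise,*
$$\Big|\sqrt{\mathcal E(f^\circ)}-\sqrt{(\rho-1)\,\Gamma}\Big|\le CK^{-3/2}. \tag{5}$$
*The constant $C$ depends only on $\kappa$ and the noise law. It does not depend on $m$ or on the image distribution.*

The proof is given in Appendices C and D.

Call a sequence of problems *nondegenerate* if $\mathcal R(g)\ge c/K$ for a fixed $c>0$. For example, let $m=O(K)$, and let the image include an independent brightness offset with a fixed smooth, compactly supported density of finite Fisher information $I_0$. The van Trees inequality [20], applied given the remaining part of the clean image, yields $\mathcal R(g)\ge1/(mI+I_0)$. In the nondegenerate case, (2) and (5) give
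$$\boxed{\ \mathcal E(f^\circ)/\Gamma=\rho-1+O(K^{-1/2}).\ } \tag{6}$$

In the limit, mask removal closes the whole gap for Gaussian noise. For logistic noise, $\rho=\pi^2/9$ and it closes about 90%. It breaks even at $\rho=2$, which is the value for Laplace noise. For a mixture of a narrow and a wide Gaussian, $\rho$ can be arbitrarily large.

The reason is visible in two expansions established in the proof. With $v=\operatorname{Var}(y_0\mid z)$, and up to $L^2$ errors of order $K^{-3/2}$,
$$f^*=g+v\,\psi(n_0),\qquad f^\circ=g+v\,I\,n_0. \tag{7}$$
Each neighbor moves only slightly in (3), so the network applies the average slope $I=\mathbb E\psi'(n_0)$ of the score. The best linear slope is $1/\sigma^2$. The unmasked network overshoots it by the factor $\rho$, and overshooting by more than two is worse than making no correction.

## 4 The Proposed Noise2Swap Method

### 4.1 Noise2Swap: Closing the Gap without a Noise Model

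Expansion (7) calls for the score of the noise at the center pixel. The masked predictor already applies this score to every neighbor. We can query it by moving one neighbor all the way to the center value.

Let $z^{k}$ be the context with $x_k$ overwritten by a value $\xi_k$. We define
$$f^{\rm sw}(x)=g(z)+\sum_{k\in W}w_k\,\big(g(z^{k})-g(z)\big). \tag{8}$$
The **plain swap** uses $\xi_k=x_0$. The **shifted swap** uses $\xi_k=x_0+d_k$, where $d_k$ is $\langle w^{(k)}-w,x\rangle$ clipped to $[-1,1]$. The shift corrects for the difference in brightness between the two locations. Neither version uses information about the noise.

The plain swap also covers discrete and signal-dependent noise.

**Definition 4.** The noise is **regular** if, given $y$, each $x_i$ has density $e^{\ell(\cdot,y_i)}$ with respect to a fixed measure, $\ell(\xi,\cdot)\in C^2[0,1]$, and
$$\sup_{t\in[0,1]}\mathbb E\big[e^{qM(x_i)}+|x_i|^q\,\big|\,y_i=t\big]<\infty\quad\text{for all }q\ge1,$$
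where $M(\xi)=\max_t\big(|\partial_t\ell(\xi,t)|+|\partial_t^2\ell(\xi,t)|\big)$.

Smooth additive noise is regular (Appendix C). So is Poisson noise with a positive dark level, with or without Bernoulli dropout, once it is calibrated to be unbiased.

**Theorem 4.** *Let the images be interpolable. Suppose that either*

*(a) the noise is smooth additive and the shifted swap is used, or*

*(b) the noise is regular, $|y_k-y_0|\le\kappa/\sqrt K$ for all $k\in W$, and the plain swap is used.*

*Then $\mathcal E(f^{\rm sw})\le CK^{-3}$, where $C$ depends only on $\kappa$ and the noise law.*

The proof is given in Appendix E. In the nondegenerate case, *Noise2Swap* leaves only an $O(1/K)$ fraction of the blind-spot gap.

When $w$ is a probability vector, (8) is the mean of $g(z^k)$ over $k\sim w$. It is then the minimizer of the self-supervised loss
$$\mathcal L_{\rm sw}(F)=\mathbb E_x\,\mathbb E_{k\sim w}\big(F(x)-g(z^k)\big)^2 .$$
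Hence it can be learned with one swap per sampled pixel and deployed in one pass. If, in addition, $y$ is constant on the window, a plain swap preserves the joint law of the context and $y_0$. Jensen's inequality then shows that it cannot increase the risk, for any $K$ and any predictor.

### 4.2 Analysis of the Remaining Gap

We next show that two existing ways of using the center pixel cannot match Theorem 4.

**Theorem 5.** *Under the assumptions of Theorem 3, let $f$ have finite risk.*

*(a) If $f(x)=a(z)+b(z)x_0$, then $\sqrt{\mathcal E(f)}\ge\sqrt{(1-1/\rho)\Gamma}-CK^{-3/2}$.*

*(b) If $\mathbb E[f(x)\psi(n_0)]=0$, then $\sqrt{\mathcal E(f)}\ge\sqrt I\,\mathcal R(g)-CK^{-3/2}$.*

The proof is given in Appendix F. Part (a) covers the mixture of [2], the denoisers of [12] and the Gaussian post-processing of [4], even when they are tuned on clean images.

For Lipschitz $f$, integration by parts turns the condition in (b) into $\mathbb E[\partial f/\partial x_0]=0$. This is the pixelwise constraint of *UNSURE* [9]. It is also its global constraint when the images are stationary and the denoiser commutes with shifts.

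**Table 1.** Fraction of the blind-spot gap that remains as $K\to\infty$, for nondegenerate problems with smooth additive noise.

| Denoiser | $\mathcal E/\Gamma$ |
|---|---|
| Mask kept, or independent replacement | $1$ |
| Donut with the mask removed | $\rho-1$ |
| Any denoiser affine in $x_0$ | at least $1-1/\rho$ |
| Any denoiser with zero expected self-derivative | bounded away from $0$ |
| **Noise2Swap** (shifted) | $\mathbf 0$ |

## 5 Comparisons with Reported Experiments

By Proposition 1, independent replacement has the $\mathcal J$-invariant optimum, so it is a natural reference for the donut.

**Table 2.** PSNR in dB, as reported by Xie et al. [1].

| Dataset | Noise | Independent | Donut |
|---|---|---|---|
| BSD68 | Gaussian | 26.98 | 28.20 |
| Planaria (condition 1) | Unknown | 27.58 | 27.63 |
| HànZì | Gaussian, Bernoulli | 13.94 | 13.29 |
| ImageNet | Poisson, Gaussian, Bernoulli | 20.38 | 8.62 |

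The donut gains under Gaussian noise and loses on both datasets with impulsive corruption, as (4) and (6) would suggest. The agreement is only qualitative. These experiments use a convolutional U-Net, which Theorem 1(a) does not cover, and the mixed noises are not additive. Our results also do not explain the gains reported for UPS [1] or for random replacement [2].

## 6 Conclusion and Future Work

For donut-trained denoisers on interpolable images, mask removal multiplies the excess risk by $\rho-1$ to leading order. *Noise2Swap* removes the leading term altogether, without a noise model. These two laws are asymptotic in the window size, and the gap they describe is a fraction of order $1/K$ of the risk. Theorem 2 is exact at every window size. Extending the analysis to edges inside the window, convolutional weight sharing and finite training sets remains open.

## Broader Impact

The masked loss is often the only validation available in microscopy. Proposition 2 shows that it can be nearly optimal while the deployed denoiser is worse than no denoising. Users with strongly non-Gaussian data should compare masked and unmasked outputs before relying on the latter.

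## References

[1] Y. Xie, Z. Wang, S. Ji. Noise2Same: Optimizing a self-supervised bound for image denoising. NeurIPS, 2020.

[2] J. Batson, L. Royer. Noise2Self: Blind denoising by self-supervision. ICML, 2019.

[3] A. Krull, T.-O. Buchholz, F. Jug. Noise2Void: Learning denoising from single noisy images. CVPR, 2019.

[4] S. Laine, T. Karras, J. Lehtinen, T. Aila. High-quality self-supervised deep image denoising. NeurIPS, 2019.

[5] A. Krull et al. Probabilistic Noise2Void: Unsupervised content-aware denoising. arXiv:1906.00651.

[6] E. Höck et al. N2V2: Fixing Noise2Void checkerboard artifacts with modified sampling strategies and a tweaked network architecture. ECCV Workshops, 2022.

[7] J. Ollion et al. Joint self-supervised blind denoising and noise estimation. arXiv:2102.08023.

[8] Z. Wang et al. Blind2Unblind: Self-supervised image denoising with visible blind spots. CVPR, 2022.

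[9] J. Tachella, M. Davies, L. Jacques. UNSURE: Self-supervised learning with unknown noise level and Stein's unbiased risk estimate. arXiv:2409.01985.

[10] B. Monroy, J. Bacca, J. Tachella. Learning to recorrupt: Noise distribution agnostic self-supervised image denoising. arXiv:2603.25869.

[11] J. Tachella, M. Davies. Self-supervised learning from noisy and incomplete data. arXiv:2601.03244.

[12] S. Cha, T. Moon. Fully convolutional pixel adaptive image denoiser. ICCV, 2019.

[13] A. Krogh, J. Hertz. A simple weight decay can improve generalization. NIPS, 1991.

[14] C. Bishop. Training with noise is equivalent to Tikhonov regularization. Neural Computation, 1995.

[15] D. Allen. The relationship between variable selection and data augmentation and a method for prediction. Technometrics, 1974.

[16] E. Pitman. The estimation of the location and scale parameters of a continuous population of any given form. Biometrika, 1939.

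[17] W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 1948.

[18] T. Lesieur, F. Krzakala, L. Zdeborová. MMSE of probabilistic low-rank matrix estimation: Universality with respect to the output channel. Allerton, 2015.

[19] M. Talagrand. Mean Field Models for Spin Glasses. Springer, 2011.

[20] R. Gill, B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli, 1995.

## A Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* For independent $r$, the minimizer is $\mathbb E[x_0\mid r,z]=g(z)$. The law of $x$ is absolutely continuous with respect to that of $(r,z)$, so $F(x)=g(z)$ almost surely.

For UPS, let $U$ be the set of inputs whose center differs from every other pixel. Then $x\in U$ almost surely. Up to a null set, a training input lies in $U$ exactly when the center was selected, which has some probability $\alpha>0$. The loss is therefore $\alpha\,\mathbb E(F(x)-x_0)^2$ plus a term that involves only values of $F$ outside $U$. A minimizer makes the first term zero. ∎

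*Proof of Theorem 1.* Let $Pz=(\langle w,z\rangle,z)$, and let $\Pi$ be the orthogonal projector onto the range of $P$. The normal vector is $(1,-w)$, so $\Pi x=x-\eta(1,-w)=P(z+\eta w)$.

(a) The matrices $V_t=V\Pi+t(V-V\Pi)$ agree on all training inputs, and
$$\|V_t\|_{\rm F}^2=\|V\Pi\|_{\rm F}^2+t^2\|V-V\Pi\|_{\rm F}^2 .$$
A local minimum at $t=1$ forces $V=V\Pi$. Hence $F(x)=F(\Pi x)=\hat g(z+\eta w)$.

(b) Let $p$ be the density of the context. The minimizer is
$$F_\tau(x)=\frac{\int g(z')p(z')e^{-\|x-Pz'\|^2/2\tau^2}dz'}{\int p(z')e^{-\|x-Pz'\|^2/2\tau^2}dz'} .$$
We have $\|x-Pz'\|^2=\|x-\Pi x\|^2+\|P(z+\eta w-z')\|^2$, and the first term cancels from the ratio. Since $P$ is injective, what remains is a Gaussian approximate identity centered at $z+\eta w$. The functions $gp$ and $p$ are continuous and integrable, and $p>0$, so the limit is $g(z+\eta w)$. ∎

## B Proofs of Theorem 2 and Proposition 2

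*Proof of Theorem 2.* From $Hy=y$ we get $y_0=\langle w,y\rangle$. From $H^2=H$ we get $\|w\|^2=h/(1-h)$. Put $N=\langle w,n\rangle$ and $\delta=x_0-\langle w,z\rangle=n_0-N$. Then $\eta w_k=\delta H_{k0}$ for $k\ge1$. Column $0$ of $H$ belongs to $S$, so equivariance gives
$$\hat f=\hat g+h\delta .$$

Let $\varepsilon=\hat g-y_0$. The masked loss of a function of $z$ is its risk plus $\sigma^2$. The hypothesis on mixtures therefore gives $\mathbb E[\varepsilon(N-\varepsilon)]=0$. Since $\mathbb E[\varepsilon n_0]=0$, it follows that $\mathbb E[\varepsilon\delta]=-\mathcal R(\hat g)$. Also,
$$h^2\,\mathbb E\delta^2=\frac{h^2\sigma^2}{1-h}=h\,\mathcal R(w).$$
Expanding $\mathbb E(\varepsilon+h\delta)^2$ proves (4). ∎

*Proof of Proposition 2.* Let $y=\theta\mathbf 1$, with $\theta$ uniform on $\{0,1\}$. Let the $\nu_i$ be i.i.d. with mean zero, finite variance and support $\mathbb Z$. The event $G=\{\nu_0=4,\ \nu_1=\dots=\nu_8=0\}$ has probability $\pi>0$. Choose $\epsilon>0$ with $1/\epsilon\in\mathbb Z+\frac12$ and $L\epsilon^2\,\mathbb E\nu_0^2<\pi$.

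Set $n_i=\epsilon\nu_i+\tau\zeta_i$, where the $\zeta_i$ are independent standard Gaussians. As $\tau\to0$, the noise density $p_\tau$ satisfies
$$2\tau^2\log p_\tau(t_\tau)\to-\operatorname{dist}(t,\epsilon\mathbb Z)^2\quad\text{whenever }t_\tau\to t .$$

Fix $(\theta,\nu,\zeta)$. At the context $z$, this distance is $0$ at every pixel for the true brightness and $\epsilon/2$ for the other one. Hence $g\to\theta$. On $G$, the shift $\eta w_k$ tends to $4\epsilon/9$, and the two distances become $4\epsilon/9$ and $\epsilon/18$. Hence $f^\circ\to1-\theta$ on $G$.

By bounded convergence, $\mathcal R(g)\to0$ and $\liminf\mathcal R(f^\circ)\ge\pi$, while $\sigma^2\to\epsilon^2\,\mathbb E\nu_0^2$. Any sufficiently small $\tau$ proves the claim. ∎

## C Posterior Estimates

**Facts about the noise.** For regular noise, let $s_i=\partial_t\ell(x_i,y_i)$. Differentiation under the integral gives $\mathbb E[s_i\mid y]=0$, with $Me^Me^{\ell(\cdot,y_i)}$ as a dominating function.

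For smooth additive noise, $\ell(\xi,t)=-\phi(\xi-t)$ and $s_i=\psi(n_i)$. Taylor's theorem gives $e^{-\phi(t-a)}\ge e^{-\phi(t)+a\psi(t)-Ba^2/2}$. Integrating over $t$,
$$\mathbb E\,e^{a\psi(n_i)}\le e^{Ba^2/2}\qquad(a\in\mathbb R). \tag{9}$$
Since $M(x_i)\le|\psi(n_i)|+2B$, this noise is regular. Integration by parts gives
$$\mathbb E\psi(n_i)=0,\qquad \mathbb E[n_i\psi(n_i)]=1,\qquad \mathbb E\psi'(n_i)=I. \tag{10}$$

**Notation.** For the rest of this appendix, the images are interpolable and the noise is regular. We write $X=O_*(a)$ if $\|X\|_q\le C_qa$ for every finite $q$, where $C_q$ depends only on $q$, $\kappa$ and the noise law. Such bounds multiply, by Hölder's inequality. They are preserved under sums weighted by $w$, because $\sum_k|w_k|\le\kappa$.

For an index set $A$, let $\langle\cdot\rangle_A$ denote the average over an image $Y$ drawn from the posterior given $(x_i)_{i\notin A}$. The true image $y$ is held fixed in this average.

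**Lemma 1.** *If $|A|\le3$, $i\in\{0\}\cup W$ and $p\in\{1,2,3\}$, then $\langle|Y_i-y_i|^p\rangle_A=O_*(K^{-p/2})$.*

*Proof.* Put $w^{(0)}=w$ and $T=\sum_{j\notin A}w^{(i)}_jx_j$. For independent centered variables and $q\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum_j a_jn_j\|_q\le C_q\|a\|\max_j\|n_j\|_q$. Applied given $y$, it shows that the noise in $T$ is $O_*(K^{-1/2})$. The bias of $T$ is at most $\kappa/\sqrt K+3\kappa/K$. Thus
$$T-y_i=O_*(K^{-1/2}). \tag{11}$$
The quantity $\langle|Y_i-T|^p\rangle_A$ is a conditional expectation of $|y_i-T|^p$, so it is $O_*(K^{-p/2})$. The triangle inequality completes the proof. ∎

**Lemma 2.** *Let $\langle\cdot\rangle$ be any probability law on $[0,1]^{m+1}$. Fix a point $y$ of the cube and indices $k,l$, and put $\omega=\max_{i\in\{0,k,l\}}|Y_i-y_i|$. Let $u\in C^2[0,1]$ with $|u'|,|u''|\le M$, and let a superscript $+$ denote reweighting by $e^{u(Y_l)}$. Then*
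$$|\operatorname{Cov}^+(Y_0,Y_k)-\operatorname{Cov}(Y_0,Y_k)|\le8Me^M\langle\omega^3\rangle, \tag{12}$$
$$|\langle Y_0\rangle^+-\langle Y_0\rangle-u'(y_l)\operatorname{Cov}(Y_0,Y_l)|\le(M+8M^2)e^M\langle\omega^3\rangle. \tag{13}$$

*Proof.* Reweight by $e^{\alpha u(Y_l)}$ for $\alpha\in[0,1]$. The normalized density is at most $e^M$. The derivative in $\alpha$ of $\operatorname{Cov}_\alpha(Y_0,Y_k)$ is the joint third central moment of $Y_0$, $Y_k$ and $u(Y_l)$. By Hölder's inequality, its absolute value is at most $8M\langle\omega^3\rangle_\alpha$. This proves (12), and the same bound for every intermediate $\alpha$.

The derivative of $\langle Y_0\rangle_\alpha$ is $\operatorname{Cov}_\alpha(Y_0,u(Y_l))$. Write
$$u(Y_l)=u(y_l)+u'(y_l)(Y_l-y_l)+Q,\qquad |Q|\le M\omega^2/2 .$$
Then $|\operatorname{Cov}_\alpha(Y_0,Q)|\le M\langle\omega^3\rangle_\alpha$. Applying (12) with $k=l$ to the linear term and integrating over $\alpha$ proves (13). ∎

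Let $c_k=\operatorname{Cov}(y_0,y_k\mid z)$, so that $v=c_0$. By Lemma 1, $c_k=O_*(K^{-1})$ for $k\in\{0\}\cup W$. Since $|Y_0-\langle w,Y\rangle|\le\kappa/K$, Lemma 1 also gives
$$\sum_{k\in W}w_kc_k=v+O_*(K^{-3/2}). \tag{14}$$
Applying (13) to $\langle\cdot\rangle_{\{0\}}$, with $k=l=0$ and $u=\ell(x_0,\cdot)$, gives
$$f^*=g+v\,s_0+O_*(K^{-3/2}). \tag{15}$$

**Lemma 3.** *Let $\chi_k$ be a function of $(x_k,y_k)$ with $\mathbb E[\chi_k\mid y]=0$ and $\chi_k=O_*(1)$. Then $\|\sum_{k\in W}w_kc_k\chi_k\|_2\le CK^{-3/2}$.*

*Proof.* Let $a_k$ and $a_{kl}$ be the covariances of $Y_0$ and $Y_k$ under $\langle\cdot\rangle_{\{0,k\}}$ and $\langle\cdot\rangle_{\{0,k,l\}}$, respectively. Restoring one observation is a reweighting of the form in Lemma 2. Hence $c_k-a_k$ and $a_k-a_{kl}$ are $O_*(K^{-3/2})$, and it suffices to bound $\sum_k w_ka_k\chi_k$.

For $k\ne l$, we have
$$\mathbb E[a_ka_l\chi_k\chi_l]=\mathbb E\big[(a_k-a_{kl})(a_l-a_{lk})\chi_k\chi_l\big]=O(K^{-3}).$$
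Indeed, $a_{kl}a_l\chi_k$ and $a_{kl}a_{lk}\chi_k$ do not involve $x_l$, so they are orthogonal to $\chi_l$. Likewise, $a_ka_{lk}\chi_l$ is orthogonal to $\chi_k$.

The off-diagonal terms of the second moment thus total $O(K^{-3})$. The diagonal terms total at most $C\|w\|^2K^{-2}=O(K^{-3})$. ∎

## D Proof of Theorem 3

*Proof.* Let $D_1$ and $D_2$ be the first and second derivatives of $g$ in the direction $w$. Put
$$\Psi(Y)=\sum_kw_k\psi(x_k-Y_k),\qquad \Xi(Y)=\sum_kw_k^2\psi'(x_k-Y_k).$$
The prior has compact support, so we may differentiate Bayes' formula. With all averages taken under the posterior given $z$,
$$D_1=-\operatorname{Cov}(Y_0,\Psi),\qquad D_2=-\operatorname{Cov}(Y_0,\Xi)+\big\langle(Y_0-g)(\Psi-\langle\Psi\rangle)^2\big\rangle .$$

*The first derivative.* We have $\psi(x_k-Y_k)=\psi(n_k)-\psi'(n_k)(Y_k-y_k)$, up to an error of at most $B(Y_k-y_k)^2/2$. By Lemma 1,
$$D_1=\sum_kw_kc_k\psi'(n_k)+O_*(K^{-3/2}).$$
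In particular, $D_1=O_*(K^{-1})$. Applying (14), and Lemma 3 with $\chi_k=\psi'(n_k)-I$, we obtain
$$\|D_1-Iv\|_2\le CK^{-3/2}. \tag{16}$$

*The second derivative.* We have $|\Xi|\le B\kappa^2/K$ and $|\Psi(Y)-\Psi(y)|\le B\sum_k|w_k||Y_k-y_k|$. Lemma 1 then gives $D_2(z)=O_*(K^{-3/2})$.

Fix a number $a$ with $|a|\le\sqrt K$. Given $y$, the density of $z+aw$ relative to that of $z$ has second moment
$$\prod_k\mathbb E\,e^{2\phi(n_k)-2\phi(n_k-aw_k)}\le\prod_ke^{Ba^2w_k^2}\,\mathbb E\,e^{2aw_k\psi(n_k)}\le e^{3B\kappa^2},$$
by (9). The Cauchy–Schwarz inequality yields
$$\|D_2(z+aw)\|_4\le C\|D_2(z)\|_8\le CK^{-3/2}. \tag{17}$$

*The remainder.* By interpolability and (11), $\eta=n_0+O_*(K^{-1/2})$. Let $Q=g(z+\eta w)-g(z)-\eta D_1(z)$. When $|\eta|\le\sqrt K$, Taylor's formula gives
$$|Q|\le\int_{-|\eta|}^{|\eta|}|\eta|\,|D_2(z+aw)|\,da\le\int_{-\sqrt K}^{\sqrt K}\frac{|\eta|(1+\eta^2)}{1+a^2}\,|D_2(z+aw)|\,da .$$
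By Minkowski's inequality, Hölder's inequality and (17), the right side has $L^2$ norm at most $CK^{-3/2}$. When $|\eta|>\sqrt K$, we use $0\le g\le1$ to get
$$|Q|\le(1+|\eta D_1|)\,|\eta|^3K^{-3/2}=O_*(K^{-3/2}).$$

*Conclusion.* We have $\eta D_1=n_0D_1+O_*(K^{-3/2})$. Since $n_0$ is independent of $z$, (16) gives
$$\|f^\circ-g-Iv\,n_0\|_2\le CK^{-3/2}.$$
Together with (15), this proves (7). By (10), $\mathbb E(In_0-\psi(n_0))^2=I^2\sigma^2-I=I(\rho-1)$. Using the independence of $v$ and $n_0$,
$$\sqrt\Gamma=\sqrt I\,\|v\|_2+O(K^{-3/2}),\qquad \sqrt{\mathcal E(f^\circ)}=\sqrt{I(\rho-1)}\,\|v\|_2+O(K^{-3/2}). \tag{18}$$
These two estimates imply (5). ∎

## E Proof of Theorem 4

*Proof.* We first check that, in both cases,
$$e^{M(\xi_k)}=O_*(1),\qquad \partial_t\ell(\xi_k,y_k)=s_0+O_*(K^{-1/2}). \tag{19}$$

In case (a), $M(\xi_k)\le|\psi(n_0)|+3B$, so (9) gives the first claim. By (11) with $A=\emptyset$, we have $d_k=y_k-y_0+O_*(K^{-1/2})$, because clipping cannot increase the error. The second claim follows from $\partial_t\ell(\xi_k,y_k)=\psi(n_0+d_k-y_k+y_0)$ and $|\psi'|\le B$.

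In case (b), the first claim is part of Definition 4. The second follows from $|\partial_t\ell(x_0,y_k)-s_0|\le M(x_0)|y_k-y_0|$.

The posterior at $z^k$ is the posterior at $z$ reweighted by $e^{u(Y_k)}$, where $u=\ell(\xi_k,\cdot)-\ell(x_k,\cdot)$. We apply (13) with $l=k$ and $M=M(\xi_k)+M(x_k)$. By Lemma 1 and (19),
$$g(z^k)-g(z)=c_k(s_0-s_k)+O_*(K^{-3/2}).$$
Summing with weights $w_k$ and using (14),
$$f^{\rm sw}=g+v\,s_0-\sum_kw_kc_ks_k+O_*(K^{-3/2}).$$
Lemma 3 with $\chi_k=s_k$ bounds the sum by $CK^{-3/2}$ in $L^2$. Comparing with (15) gives $\|f^{\rm sw}-f^*\|_2\le CK^{-3/2}$. ∎

## F Proof of Theorem 5

*Proof.* (a) Write $f-g=a'+bn_0$, where $a'=a+by_0-g$. The triple $(a',b,v)$ is a function of $(y,z)$, so it is independent of $n_0$. By (10),
$$\mathbb E\big[(f-g-v\psi(n_0))^2\,\big|\,y,z\big]=a'^2+b^2\sigma^2-2bv+Iv^2\ge I(1-1/\rho)\,v^2 .$$
Taking expectations and using (15) and (18) proves the bound.

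(b) Both $f$ and $g$ are orthogonal to $\psi(n_0)$. By the Cauchy–Schwarz inequality and (15),
$$\sqrt{I\,\mathcal E(f)}\ge\mathbb E[(f^*-f)\psi(n_0)]=\mathbb E[(f^*-g)\psi(n_0)]\ge I\,\mathbb Ev-CK^{-3/2}.$$
Since $\mathbb Ev=\mathcal R(g)$, the claim follows. ∎
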